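# A log log N precision limit for bundling on trees in Hyper-Dimensional Computing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Datta and Rabaey showed that a trained class hyper-vector can be reduced to a number of bits per element that does not depend on the number $N$ of terms bundled into it. Their training step still uses a wide accumulator. This work asks whether training can have fixed precision too. We consider $N$ independent bipolar or normal vectors, combined along a binary tree of any predetermined shape, with arbitrary operations and $M$ bits per element in every intermediate result. The squared correlation with the true sum is at most $(2+o(1))M/\log_2\ln N$ in every dimension. This bound, capped at 1, is attained asymptotically when the dimension grows faster than $\ln\ln N$. If elements are processed separately, the best squared correlation lies between $N^{-C/4^M}$ and $4N^{-c/4^M}$ for absolute constants $c,C>0$. For $N^{-1/4}\le\epsilon\le1/\ln\ln N$, relative squared error $\epsilon$ takes $\frac12\log_2(\epsilon^{-1}\ln N)+O(1)$ bits per element in either model.**

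***Index Terms*—hyper-dimensional computing, bundling, fixed precision, lower bounds, probability**

## I. Introduction

In Hyper-Dimensional Computing (HDC), a class vector is trained by bundling, that is, by adding $N$ vectors of dimension $d$. The word length of the sum grows with $N$. Datta and Rabaey [1] remove this growth from inference. They saturate each element and divide it by a multiple of the standard deviation. Under a normality assumption, this preserves cosine similarity with a word length independent of $N$.

Their transformation is applied once, to an exact sum held in a wide accumulator (32 bits per element in their design). It is natural to try applying it after every addition, so that no wide word is ever formed. Two effects compete:

- In a balanced adder tree each input is rounded only about $\log_2N$ times, so narrow words go a long way.
- Unbalanced trees round fewer large partial sums together, and a designer may also use nonlinear operations or encode all $d$ elements jointly. An analysis of one rounding rule on one tree does not limit such designs.

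This work proves lower bounds that cover all these choices, and gives matching constructions. The input model is the one that motivates normality in [1].

**Independence Assumption.** The $Nd$ elements of $x_1,\dots,x_N\in\mathbb R^d$, $N\ge2$, are independent. They are either all uniform on $\{-1,+1\}$ or all $\mathcal N(0,1)$. ■

Earlier results fix the architecture. Schmuck, Benini and Rahimi [2] evaluate narrow bundling counters experimentally. For sequential accumulation, Braverman, Garg and Woodruff [3] prove an $\Omega(\log N)$ memory bound and a direct sum theorem; see also [4]. Trees evade that bound.

The closest work on trees is [5] and [6]. Yang, Grover and Kar [5] show that distortion accumulates additively, and bound the total rate needed to sum Gaussian sources on a given tree. Their bound is tight as distortion tends to zero. However, it subtracts the accumulated distortion measured in units of one input's variance, and here that quantity is of order $\epsilon N$. Jain, Koehler, Liu and Mossel [6] show that $L$-valued messages shift the reconstruction threshold on a regular tree by an amount between two unspecified powers of $1/L$. We borrow their idea that summation pulls a conditional mean towards a normal law, which $L$ values cannot match. For one-bit wires and AND/OR gates, the question is related to the amplification problem of Valiant [7] and Boppana [8]. We know of no earlier matching bounds for multi-bit words that hold over all tree shapes.

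## II. Analysis

The independence assumption is in force throughout. Write $S=x_1+\dots+x_N$, and let $M\ge1$ be an integer.

**Data path.** Fix a binary tree with $N$ leaves. Leaf $i$ outputs $x_i$. Each internal node $v$ outputs a word $Y_v$ that takes at most $2^{Md}$ values. This word is any function of its two children's outputs and of private randomness. ■

**Element-wise data path.** Each element is handled by its own one-dimensional data path, whose words take at most $L=2^M$ values. ■

The first model includes sequential accumulators, vector quantizers, and normalization by a standard deviation computed across elements. Shared randomness does not help, since it can be fixed at its best value.

**Fidelity.** $F=\mathbb E\|\mathbb E[S\mid Y_{\rm root}]\|^2/(Nd)$. ■

Thus $1-F$ is the least relative mean squared error of a decoder $\hat S$, and $F$ is its greatest squared correlation with $S$. Every decoder satisfies
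$$\mathbb E\,\mathrm d_{\cos}(S,\hat S)\le\sqrt F+\sqrt{2/d},$$
because $\|S\|^2/(Nd)$ has mean 1 and variance at most $2/d$. The largest error in cosine similarity over all test vectors is $\sqrt{2-2\,\mathrm d_{\cos}(S,\hat S)}$. This is the quantity controlled in the proof of Theorem 1 of [1].

The first objective is a bound for unrestricted data paths. Theorem 1 and Corollary 1 show that $F\le(2+o(1))M/\log_2\ln N$, whatever the tree and the dimension. Hence no fixed $M$ works for all $N$. In high dimension an asymptotically optimal design is simple: give about $\frac12\log_2\ln N$ bits to as many elements as the budget allows, and discard the rest.

Element-wise hardware cannot pool its bits in this way. Theorems 2 and 3 show that its best fidelity decays as a power of $N$, with exponent of order $4^{-M}$. The main difficulty is the unbalanced case, where many small subtrees are merged one by one into a large one. Table I compares the models.

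| Training hardware | Best fidelity with $M$ bits per element |
|---|---|
| Exact sum, quantized once | at least $1-C4^{-M}$ |
| Any data path, $d/\ln\ln N\to\infty$ | $(1+o(1))\min\{1,\,2M/\log_2\ln N\}$ |
| Any element-wise data path | between $N^{-C/4^M}$ and $4N^{-c/4^M}$ |

TABLE I. The cost of giving up the wide accumulator.

Corollary 2 combines these bounds. For $N^{-1/4}\le\epsilon\le1/\ln\ln N$, fidelity $1-\epsilon$ takes
$$M^*=\tfrac12\log_2(\epsilon^{-1}\ln N)+O(1)$$
bits per element. Joint encoding saves only $O(1)$ bits per element in this range.

The transformation of [1] comes close to this limit when it is repeated at every adder.

**Repeated Saturation and Normalization.** Let $N=2^h$, and let $B$ be an integer multiple of $\eta>0$. At each node of height $i$ in the complete binary tree, and for each element:

1) Add the values represented by the two children.
2) Divide by $\eta2^{i/2}$ and round randomly, without bias, to an adjacent integer.
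3) Saturate at $\pm B/\eta$. The resulting integer $z$ represents $z\eta2^{i/2}$. ■

By Theorem 3, this scheme needs at most $M^*+\frac12\log_2M^*+O(1)$ bits in the range above.

## III. Conclusions

The fixed precision that [1] achieves for inference cannot be extended to training on any binary tree. The word length must grow like $\log\log N$, and repeated saturation and normalization is optimal to leading order at high fidelity.

The constants are not optimized, so these results do not determine word lengths for a particular dataset. They concern word width and not total storage. Data-dependent trees, circuits that reuse intermediate results, and dependent inputs are not covered.

## Appendix

The letters $c,C$ denote positive absolute constants that may change between uses. $G$ is an independent standard normal variable. For a node $v$, let $n_v$ be the number of its leaves and $S_v$ their sum. Put
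$$X_v=\mathbb E[S_v\mid Y_v],\qquad V_v=\mathbb E\|X_v\|^2/d.$$
If $v$ has children $a,b$, then $X_v=\mathbb E[X_a+X_b\mid Y_v]$. So its *loss* $\ell_v=V_a+V_b-V_v$ is nonnegative. Leaves have loss 0. As in [5], the losses telescope: $\sum_v\ell_v=(1-F)N$.

The first lemma is a change of measure modeled on the drift of a Brownian bridge.

**Lemma 1 (Bits at one node).** Let $i_1,\dots,i_T$ be distinct leaves below an internal node $v$. Let $D_k$ equal $k$ minus the total loss of those nodes in the subtree of $v$ that lie above at least one of $i_1,\dots,i_k$. Given $0<w_1\le\frac12$, define
$$w_{k+1}=w_k-w_k^2,\qquad \mu_k=w_k^2\ \ (k<T),\qquad \mu_T=w_T.$$
Then $2M\ln2\ge\sum_{k\le T}\mu_kD_k$. Moreover, each $\mu_k$ increases with $w_1$, and
$$\sum_k\mu_k=w_1,\qquad\Big|\sum_kk\mu_k-\ln(1+w_1T)\Big|\le w_1.\tag{1}$$

*Proof.* Let $P_k$ be the sum of $X_u$ over the maximal subtrees $u$ of $v$ that avoid $i_1,\dots,i_k$. Independence and telescoping give $\mathbb E\|P_k\|^2/d=V_v-D_k$.

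Put $a_k=\mathbb E[x_{i_k}\cdot X_v]/d$ and $A_k=a_1+\dots+a_k$. The word $Y_v$ depends on a subtree $u$ only through $Y_u$, so $\mathbb E[S_u\cdot X_v]=\mathbb E[X_u\cdot X_v]$. Hence $V_v=\mathbb E[S_v\cdot X_v]/d=A_k+\mathbb E[P_k\cdot X_v]/d$, and
$$\mathbb E\|X_v-P_k\|^2/d=2A_k-D_k.\tag{2}$$

For a fixed $y\in\mathbb R^d$, let
$$Z_y=\exp\sum_{k\le T}\Big(w_k\,x_{i_k}\cdot(y-P_k)-\tfrac12w_k^2\|y-P_k\|^2\Big).$$
The vector $P_k$ does not depend on $x_{i_1},\dots,x_{i_k}$, and $\mathbb Ee^{x_i\cdot z}\le e^{\|z\|^2/2}$ for all $z$. Integrating out $x_{i_1},x_{i_2},\dots$ in this order gives $\mathbb EZ_y\le1$. Since $X_v$ takes at most $2^{Md}$ values, Jensen's inequality gives $\mathbb E\ln Z_{X_v}\le Md\ln2$. By (2) and summation by parts,
$$M\ln2\ge\sum_k\big(w_ka_k-w_k^2A_k+\tfrac12w_k^2D_k\big)=w_{T+1}A_T+\tfrac12\sum_kw_k^2D_k.$$
Equation (2) also gives $A_T\ge D_T/2$, which proves the main claim.

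Monotonicity holds because $w-w^2$ increases on $[0,\frac12]$. Telescoping gives $\sum\mu_k=w_1$ and $\sum k\mu_k=\sum_{k\le T}w_k$. Since $1/w_{k+1}\ge1/w_k+1$, the last sum is at most $w_1+\ln(1+w_1T)$. Since $w\ge-\ln(1-w)-w^2$, it is at least $\ln(w_1/w_{T+1})-w_1\ge\ln(1+w_1T)-w_1$. ■

**Theorem 1 (All data paths).** Under the independence assumption, every data path satisfies, for every $0<K\le N^{1/3}$,
$$2M\ln2\ \ge\ F\ln(1+K)-C\sqrt{\frac{K(1-F)}{\ln N}}-CN^{-1/6}.$$

*Proof.* We may assume that $N$ is large. Draw the tree with the larger child of each node on the left, and number the leaves from left to right. Choose $T$ uniformly among the powers of two in $[N^{1/2},N^{3/4}]$. Then choose $t$ uniformly in $\{T,\dots,N\}$.

Let $v$ be the lowest common ancestor of leaves $t-T+1$ and $t$, and take $i_k=t-k+1$. Let $H$ be the total loss on the path from leaf $t$ to $v$. Let $g_k$ be the total loss of the nodes whose last leaf lies in $(t-k,t]$. A node meeting this interval either ends in it or contains $t$. Therefore $D_k\ge k-g_k-H$.

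Let $\mu_k$ be the weights for $w_1=K/T\le N^{-1/6}$, and put $y=KH/T$. Apply Lemma 1 with the smaller initial value $w_1/(1+y)$. By monotonicity and (1),
$$
\begin{aligned}
2M\ln2&\ge\ln\Big(1+\frac K{1+y}\Big)-w_1-\frac y{1+y}-\sum_k\mu_kg_k\\
&\ge\ln(1+K)-N^{-1/6}-2\sqrt y-\sum_k\mu_kg_k.
\end{aligned}\tag{3}
$$
We now average over $T$ and $t$. Each loss enters $g_k$ for at most $k$ values of $t$. By (1), the last sum in (3) has mean at most $(1-F)\ln(1+K)+CN^{-1/6}$.

To bound $H$, consider a right child $u$. Let $\ell_u^*$ be the loss of its parent plus all losses on the leftmost path descending from $u$, including $u$. Each loss is counted at most twice, and each leaf lies in at most $\log_2N$ right children. Thus, summing over right children,
$$\sum_u\ell_u^*\le2(1-F)N,\qquad\sum_un_u\le N\log_2N.$$
Leaf $t$ lies in the right child of $v$. So $H$ is at most the sum of $\ell_u^*$ over the right children $u$ that contain $t$ and lie strictly below $v$. None of them contains $t-T+1$, so $t$ is among the first $\min(T,n_u)$ leaves of each. By subadditivity of the square root and Cauchy–Schwarz,
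$$\sum_{T,t}\sqrt{H/T}\le\sum_u\sqrt{\ell_u^*}\sum_T\frac{\min(T,n_u)}{\sqrt T}\le C\sum_u\sqrt{n_u\ell_u^*}\le CN\sqrt{(1-F)\ln N}.$$
Each pair $(T,t)$ has probability at most $C/(N\ln N)$. Hence $\sqrt y$ has mean at most $C\sqrt{K(1-F)/\ln N}$, and (3) gives the result. ■

For element-wise data paths it suffices to take $d=1$. In Lemmas 2–4, the variables being compared are real and centered, with finite third moments. Sums of variables specified only by their laws have independent terms.

Write $X\preceq X'$ for the convex order. It is equivalent to $U_X\le U_{X'}$, where $U_X(x)=\mathbb E(X-x)_+$. Strassen's theorem [9] states that $X\preceq X'$ exactly when some coupling has $\mathbb E[X'\mid X]=X$. If $g'$ is locally Lipschitz and $g''$ grows at most linearly, then
$$\mathbb Eg(X')-\mathbb Eg(X)=\int g''\,(U_{X'}-U_X).\tag{4}$$

A *chain* with *branches* $B_1,\dots,B_k$ is a sequence $X_0,\dots,X_k$ such that, for each $j\ge1$, $X_j$ takes at most $L$ values and $X_j\preceq X_{j-1}+B_j$. Every upward path in the tree gives a chain.

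The variance estimate in the next lemma adapts the comparison of spread and second moment that Paterson, Peres, Thorup, Winkler and Zwick [10] used for the overhang problem.

**Lemma 2 (Long chains).** For every chain there is a centered $Z$ with $X_k\preceq X_0+Z$ and $\mathbb E|Z|^3\le CL\sum_j\mathbb E|B_j|^3$.

*Proof.* Subtracting an independent copy increases $B_j$ in convex order. Write the difference as $a_j\varepsilon_j$, with $a_j\ge0$ and an independent fair sign $\varepsilon_j$. By Strassen's theorem, the chain can be realized as a Markov chain with $X_j=\mathbb E[X_{j-1}+a_j\varepsilon_j\mid X_j]$. Then $X_k=\mathbb E[X_0+\sum a_j\varepsilon_j\mid X_k]$.

Condition on $X_0$ and all the $a_j$. What remains is a randomized machine with $L$ states that reads independent signs. Let $R_j$ be the conditional mean of $\sum_{i\le j}a_i\varepsilon_i$ given the state at time $j$. Put $\omega^3=L\sum a_j^3$. We claim that every such machine satisfies
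$$\mathbb ER_k^2\le2\omega^2,\qquad\mathbb ER_k^4\le1000\,\omega^4.\tag{5}$$

The function $U_{R_j}$ is the maximum of $0$, $-x$, and at most $L$ lines $l(x)=\mathbb E[(R_j-x)\mathbf 1_E]$, where $E$ is determined by the state at time $j$. Each line has the form
$$l(x)=\tfrac12l_+(x-a_j)+\tfrac12l_-(x+a_j),$$
where $l_\pm(x)=\mathbb E[(R_{j-1}-x)\mathbf 1_E\mid\varepsilon_j=\pm1]\le U_{R_{j-1}}(x)$. So $l$ can exceed $\max(l_+,l_-)$ only within distance $a_j$ of the point where these lines cross. It never does so if they are parallel.

Start from $U=\max(0,-x)$. Insert all the lines in order of $j$, each time replacing $U$ by $\max(U,l)$. An insertion adds a function $\phi\ge0$ supported on an interval $[x_0-a_j,x_0+a_j]$. Define the spread $Q=\int(-U')(1+U')$. The new slope is constant where $\phi>0$, and $\int\phi'=0$, so the insertion raises $Q$ by exactly $\int\phi'^2$. Also
$$\Big(\int\phi\Big)^2=\Big(\int(x-x_0)\phi'\Big)^2\le\tfrac23a_j^3\int\phi'^2.$$
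Let $A$ be the total area added. Cauchy–Schwarz gives $A^2\le\frac23\omega^3Q$ at the end. The final $U$ equals $U_W$ for some $W\succeq R_k$, and $A=\mathbb EW^2/2$. For an independent copy $W'$, we have $Q=\frac12\mathbb E|W-W'|\le\sqrt A$. Hence $A\le\omega^2$, which proves the first bound in (5).

For the second bound, use induction on $k$, starting from $k=0$. Choose $j$ so that the steps before $j$ and the steps after $j$ each carry at most half of $\sum a_i^3$. The first bound and $a_j\le\omega$ give $\mathbb ER_j^4\le\mathbb ER_{j-1}^4+13\omega^4$.

Let $R'$ be the conditional mean of $\sum_{i>j}a_i\varepsilon_i$ given the states at times $j$ and $k$. Given the state at time $j$, it is centered and comes from a shorter machine. Moreover, $R_k$ is a conditional expectation of $R_j+R'$. Using $4xy^3\le16x^2y^2+y^4/4$,
$$\mathbb ER_k^4\le\mathbb ER_j^4+88\omega^4+\tfrac54\mathbb ER'^4\le\big(\tfrac94\,2^{-4/3}\cdot1000+101\big)\omega^4\le1000\,\omega^4.$$

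By (5), if $\omega>0$ then $\mathbb E(\pm R_k/\omega-x)_+\le C(1+x)^{-3}$ for $x\ge0$. Therefore $R_k\preceq\omega Z_0$, where $Z_0$ is symmetric with $\Pr[|Z_0|>x]=(1+x/C')^{-4}$ and $C'$ is a large absolute constant. Now remove the conditioning. Since $\omega$ is independent of $X_0$ and $\mathbb E|Z_0|^3<\infty$, the variable $Z=\omega Z_0$ has the required properties. ■

Variance alone is too weak an induction hypothesis, so we compare with a normal law on a class of convex functions. Define
$$\|g\|_\sigma=\sup_{x,y}\frac{|g''(x)-g''(y)|}{1/30+|x-y|/\sigma}.$$
A *test function* is a convex $C^2$ function for which this is finite. Call $X$ *$\sigma$-good* if there is a *slack* $s\in[0,\sigma^2/2]$ such that every test function satisfies
$$\mathbb Eg(X)\le\mathbb Eg\big(\sqrt{\sigma^2-s}\,G\big)+4s\|g\|_\sigma.\tag{6}$$
This property is preserved when $X$ and $\sigma$ are scaled together. We use three facts.

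(a) If $X$ is $\sigma$-good, then $\mathbb EX^2\le\sigma^2$ and $\mathbb E|X|^3\le14\sigma^3$. To see this, test with $x^2$ and $|x|^3$.

(b) If $\sigma\ge2\|X\|_3$, then $X$ is $\sigma$-good. Take $s=\sigma^2/2$ and expand $g$ to second order at 0. The quadratic term favors the right side of (6), and the remainder is at most $\|g\|_\sigma(x^2/60+|x|^3/(6\sigma))$ in absolute value.

(c) If $g_r(x)=\mathbb Eg(x+rG)$, $r\ge1/3$ and $\sigma\le3/4$, then $\|g_r\|_\sigma\le\frac56\|g\|_1$. Indeed,
$$|g_r'''(x)|=\big|\mathbb E[(g''(x+rG)-g''(x))G]\big|/r\le1.1\,\|g\|_1.$$

Lemmas 3 and 4 concern a chain with $k\ge1$. Put $B_0=X_0$, and suppose that each $B_j$ is $\sigma_j$-good with slack $s_j$, where
$$\sigma_0\ge\tfrac12,\qquad\max_j\sigma_j\le\tfrac34,\qquad\sum_{j\ge0}\sigma_j^2=1+\xi,\qquad0\le\xi\le\tfrac1{100}.\tag{7}$$
Write $\tau_j^2=\sigma_j^2-s_j$, $\tau^2=\sum\tau_j^2$, $s=\sum s_j$ and $I=[-1,1]$. Define
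$$\Delta=U_{\tau G}-U_{X_k},\qquad\lambda=s+\int_I|\Delta|.$$
Lemma 3 shows that every step contributes to $\lambda$. Lemma 4 shows that $\lambda$ pays for the excess $\xi$.

**Lemma 3 (Accumulated error).** There is an absolute $c_1>0$ such that $\lambda\le c_1$ implies
$$L^2\lambda\ge c_1\Big(1+\sum_{j\ge1}\min(1,\sigma_j^2/\lambda)\Big).$$

*Proof.* Put $X_{-1}=0$ and $\Lambda_j=U_{X_{j-1}+\tau_jG}-U_{X_j}$. Applying (6) to functions with $0\le g''\le1$ gives $\int(U_{B_j}-U_{\tau_jG})_+\le120s_j$. So the negative part of $\Lambda_j$ has integral at most $120s_j$.

Let $\gamma_j$ be the density of $\tau_jG$. Starting from zero, define
$$\Delta_j=\Delta_{j-1}*\gamma_j+\Lambda_j,\qquad P_j=P_{j-1}*\gamma_j+|\Lambda_j|.$$
Then $\Delta_j=U_{G_j}-U_{X_j}$, where $G_j$ is normal with variance $\sum_{i\le j}\tau_i^2\in[\frac18,2]$. Also $|\Delta_j|\le P_j$ and $\int(P_k-\Delta)\le240s$, so $\int_IP_k\le240\lambda$. Convolution with a centered normal law of variance at most 2 keeps at least a third of the mass on $I$ inside $I$. Hence
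$$\max_j\int_I|\Delta_j|\le C\lambda,\qquad\sum_j\int_I|\Lambda_j|\le C\lambda.\tag{8}$$

Fix $j\ge1$, and cut $I$ at the values of $X_j$. On each piece $[b,b+h]$, set $\psi(x)=\frac{h^2}{2\pi^2}\sin^2(\pi(x-b)/h)$. Set $\psi=0$ outside $I$. Then $|\psi''|\le1$ and $\psi(X_j)=0$. On $I$, $\psi$ is at least $2/\pi^2$ times the squared distance to the nearest endpoint of a piece. So an interval $J\subset I$ containing at most $n$ values of $X_j$ satisfies
$$\int_J\psi\ge c|J|^3/(n+1)^2.\tag{9}$$
For $j=k$, (4) and (9) give $\lambda\ge\mathbb E\psi(\tau G)\ge c/L^2$. For every $j\ge1$, (4) gives
$$\int_I|\Lambda_j|\ge\mathbb E\psi(X_{j-1}+\tau_jG).\tag{10}$$

Put $u=\tau_j/100$ and $r=u+C_1\sqrt\lambda$, with $C_1$ a large constant. For small $c_1$ we have $r\le1/8$. Let $E$ be the set of points of $[-\frac12,\frac12]$ that have at most $8Lr$ values of $X_j$ within distance $2r$. Markov's inequality gives $|E|\ge\frac12$.

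Smooth $\mathbf 1_E$ with a probability kernel supported on $[-r,r]$. This gives a function $0\le\chi\le1$ with $\int\chi\ge\frac12$ and $|\chi''|\le C/r^2$. By (4) and (8), for large enough $C_1$,
$$\Pr[\chi(X_{j-1})>0]\ge\mathbb E\chi(G_{j-1})-C\lambda/r^2\ge c.$$
If $\chi(x)>0$, then $[x-u,x+u]$ lies in $I$ and contains at most $8Lr$ values of $X_j$. The density of $x+\tau_jG$ on this interval is at least $c/\tau_j$. By (9), (10) and $\lambda\ge c/L^2$,
$$\int_I|\Lambda_j|\ge\frac{c\,\tau_j^2}{(1+Lr)^2}\ge\frac c{L^2}\min(1,\sigma_j^2/\lambda).$$
Sum over $j$, and use (8) together with $\lambda\ge c/L^2$. ■

**Lemma 4 (Induction step).** If $\lambda\ge3012\,\xi$, then $X_k$ is 1-good.

*Proof.* Let $g$ be a test function and $m=\|g\|_1$. We have $X_k\preceq\sum_{j\ge0}B_j$. Following Lindeberg's method, replace the $B_j$ one at a time by independent normal variables of variance $\tau_j^2$.

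By (6), replacing $B_j$ costs at most $4s_jm$. By (c), this bound improves by a factor $5/6$ once normal terms of total variance at least $1/8$ are present. If $B_0$ is replaced first, the improvement applies to all other terms. If $B_0$ is replaced last, it applies to $B_0$. Averaging the two orders gives
$$\mathbb Eg(X_k)\le\mathbb Eg(\tau G)+4\cdot\tfrac{11}{12}\,sm.\tag{11}$$
If $s\ge12\xi$, this proves (6) with $\sigma=1$ and slack $s-\xi$.

Otherwise $\int_I|\Delta|\ge3000\xi$, and the error term in (11) is at most $44\xi m$. We use slack $24\xi$. Let $a=g''(0)$. For $0<z\le1.01$,
$$\tfrac{d}{dz}\,\mathbb Eg(\sqrt z\,G)=\tfrac12\mathbb Eg''(\sqrt z\,G)\le\tfrac12(a+m).$$
So lowering the variance from $\tau^2$ to $1-24\xi$ costs at most $12.5\,\xi(a+m)$. If $a\le3m$, the total error is at most $94\xi m\le4(24\xi)m$, as required.

If $a>3m$, then $g''\ge a/2$ on $I$. Let $f$ be continuous and supported in $I$, with $|f|\le1$. Then $g''-af/2$ is the second derivative of a test function of seminorm at most $31a$. By (4) and (11), $\int(g''-af/2)\Delta\ge-1364\,\xi a$. Taking the supremum over $f$,
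$$\mathbb Eg(\tau G)-\mathbb Eg(X_k)\ge\frac a2\int_I|\Delta|-1364\,\xi a\ge136\,\xi a.$$
This covers the cost of lowering the variance. ■

**Theorem 2 (Element-wise data paths).** Under the independence assumption, every element-wise data path has $F\le4N^{-c/4^M}$.

*Proof.* Allowing more values per word only enlarges the model. So, at the cost of reducing $c$, we may assume that $L$ exceeds a large constant. Put $\alpha=c_0/L^2$ with $c_0$ small. We show by induction that each $X_v$ is $2n_v^{(1-\alpha)/2}$-good. The theorem then follows from (a).

A bipolar leaf is 2-good by (b). A normal leaf is 2-good with slack 0. For an internal node $v$, rescale so that the goal is to be 1-good.

Descend from $v$ through larger children until first reaching a node with at most $n_v/2$ leaves. This node holds a fraction $p_0\in(\frac14,\frac12]$ of the leaves of $v$. The path back up is a chain. Its branches hold fractions $p_j\le\frac12$, whose total is at most $\frac34$. By induction, $B_j$ is $\sigma_j$-good with $\sigma_j^2=p_j^{1-\alpha}$. The sum of these numbers may be large, so we first compress the smallest branches.

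Put $t_j=\ln(1/p_j)$. For $t\in[10\ln L,L]$, call a branch $j\ge1$ *small* if $t_j\ge t$, and *large* otherwise. Define
$$\theta(t)=\sum_{\rm small}p_j,\qquad q(t)=\sum_{j\ge1}p_je^{-|t-t_j|/4}.$$
There are at most $e^tq(t)$ large branches, so the small branches form at most $1+e^tq(t)$ maximal runs. Also,
$$\sum_{\rm small}\sigma_j^3\le e^{-t(1-3\alpha)/2}q(t).$$
Use Lemma 2 to replace each run by a single branch. By (a) and (b), the new branch is $\sigma$-good with $\sigma^3=CL\sum_{\rm run}\sigma_j^3$. By Hölder's inequality and $\alpha t\le1$, the new values of $\sigma^2$ sum to at most
$$\tfrac12A\,\big(e^{-t}+q(t)\big),\qquad\text{where }A=CL^{2/3}\ge1.\tag{12}$$

We claim that some $t\in[10\ln L,L]$ has $Aq(t)\le\theta(t)+L^{-3}$. Suppose not, and put $\Theta(t)=\int_t^\infty q\le8$. Throughout this interval,
$$\Theta\le8\theta+4q\le12Aq=-12A\,\Theta'.$$
Thus $\Theta(L-1)\le8e^{-cL^{1/3}}$. But $q>L^{-3}/A$ on $[L-1,L]$, so $\Theta(L-1)\ge L^{-3}/A$. This is a contradiction for large $L$.

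Fix such a $t$. Then (12) is at most $\theta/2+L^{-3}$. Append two steps with zero branches, which leave the chain's output unchanged. By (b), a zero branch is $\sigma$-good for every $\sigma>0$. Give the two equal parameters, chosen so that the $\sigma^2$ of the compressed and zero branches sum to $\theta+2L^{-3}$. The resulting chain has
$$0\le\xi\le2\alpha\Big(1+\sum_{\rm large}p_jt_j\Big)+2L^{-3}\le\frac{4c_0}L+2L^{-3},\tag{13}$$
and it satisfies (7).

Suppose that $\lambda<3012\,\xi$. For small $c_0$ and large $L$, (13) gives $\lambda\le1/L\le c_1$. Each large branch then has
$$p_jt_j\le\min(1,Lp_j)\le\min(1,\sigma_j^2/\lambda).$$
Lemma 3 and (13) now give $\xi\le(2c_0+2/L)\lambda/c_1$. This contradicts $\lambda<3012\,\xi$ when $c_0$ is small and $L$ is large. Hence Lemma 4 applies and completes the induction. ■

The constructions use standard tools: companding, and pairwise summation with random rounding (see [11] for the floating-point setting).

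**Theorem 3 (Constructions).** Under the independence assumption:

(i) For all $M$ and $N$, some element-wise data path has $F\ge N^{-C/4^M}$.

(ii) For $N=2^h$ and $0<\epsilon<1$, repeated saturation and normalization achieves $F\ge1-\epsilon$ with
$$M\le\tfrac12\log_2(h/\epsilon)+\tfrac12\log_2\ln(2h/\epsilon)+C.$$

*Proof.* (i) Suppose $\mathbb EW^2=1$ and $\mathbb EW^4\le4$. Round $W/(1+|W|)$ towards zero to a multiple of $2/L$, and invert the map. This uses fewer than $L$ values, with error at most $2(1+|W|)^2/L$. Its mean squared error is at most $\delta=C/L^2$. Applied once to the exact sum, this also gives the first row of Table I.

Assume $\delta\le1/20$. Split $n$ leaves into $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ recursively. At each node, apply this quantizer to the standardized $X_a+X_b$. Let $V(n)$ be the resulting value of $V_v$ on $n$ leaves. We show by induction that $\mathbb EX_v^4\le4V(n)^2$ and $V(n)/V(n-1)\in[\frac12,2]$.

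The children's variances are within a factor 2, so their standardized sum has fourth moment at most $32/9$. The node therefore keeps at least a fraction $1-\delta$ of the variance. Since $32/9\le4(1-\delta)^2$, the moment bound persists. For $n\ge3$, the variances before quantization at sizes $n$ and $n-1$ have ratio in $[\frac23,\frac32]$, so the ratio bound persists. The case $n=2$ is immediate.

It follows that $F\ge(1-\delta)^{\lceil\log_2N\rceil}\ge N^{-C/L^2}$. If $\delta>1/20$, then $L$ is bounded. Forwarding the sign of one input gives $F\ge N^{-2}$, which suffices.

(ii) Take $\eta=\sqrt{\epsilon/h}$. All represented values have symmetric laws, so saturation does not increase their moment generating functions. By Hoeffding's lemma and induction, the rounded value at height $i$ is sub-Gaussian with variance parameter $2^i(1+i\eta^2/4)\le2^{i+1}$.

The saturation errors at one height are independent and centered, with total variance at most $CNe^{-B^2/4}$. The rounding errors over the whole tree are orthogonal, with total variance at most $Nh\eta^2/4$. So the root mean squared error per element is at most
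$$\sqrt N\,\big(\sqrt\epsilon/2+Che^{-B^2/8}\big).$$
This is at most $\sqrt{\epsilon N}$ for some multiple $B$ of $\eta$ with $B\le C\sqrt{\ln(2h/\epsilon)}$. Each word takes $2B/\eta+1$ values. ■

**Corollary 1 (Fixed precision).** As $N\to\infty$, every data path has $F\le(2+o(1))M/\log_2\ln N$, uniformly in $M$ and $d$. If $d/\ln\ln N\to\infty$, the best fidelity is
$$(1+o(1))\min\{1,\ 2M/\log_2\ln N\}.$$

*Proof.* For the upper bound, take $K=\ln N/\ln\ln N$ in Theorem 1. For the construction, put $M'=\lceil\frac12\log_2(\ln N\,\ln\ln N)\rceil$. By Theorem 3(i), an element given $M'$ bits has fidelity $1-o(1)$. Give $M'$ bits to each of $\min(d,\lfloor Md/M'\rfloor)$ elements, and discard the others. ■

**Corollary 2 (Word length).** For large $N$, every $d$, and $N^{-1/4}\le\epsilon\le1/\ln\ln N$, the least $M$ that permits $F\ge1-\epsilon$ is $\frac12\log_2(\epsilon^{-1}\ln N)+O(1)$ in both models. For element-wise data paths and each fixed $F_0\in(0,1)$, the least $M$ that permits $F\ge F_0$ is $\frac12\log_2\ln N+O_{F_0}(1)$.

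*Proof.* Theorem 1 with $K=\epsilon^{-1}\ln N$ gives $M\ge\frac{1-\epsilon}2\log_2K-C$, and $\epsilon\log_2K$ is bounded in the stated range. Theorem 2 gives $4^M\ge c\ln N/\ln(4/F_0)$. Theorem 3(i) supplies both upper bounds. ■
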